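# The Batch Minority Game on Homogeneous Networks: Exact Location of the Ergodicity-Breaking Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the batch minority game in which each agent holds $S\ge2$ strategies and responds only to its neighbours in a given undirected network. We assume that the degree diverges, at any rate, and that the clustering coefficient has a limit below one. We also assume that the network is homogeneous: it is asymptotically regular, and almost all vertices have asymptotically the same normalised numbers of closed walks. The thermodynamic limit is taken before the long-time limit, and the initial scores are zero or are prepared by finitely many local operations and a little private noise. We prove that the game is ergodic when the ratio $\alpha$ of information patterns to degree exceeds $\alpha_c=\kappa\alpha_S$, and not ergodic when $\alpha<\alpha_c$. Here $\alpha_S$ depends only on $S$, with $\alpha_2=0.3374\ldots$, and $\kappa$ is an explicit functional of the adjacency spectrum with $1<\kappa\le4.73\ldots$. The stationary state is determined throughout the ergodic phase. On every network of this class the transition occurs at finite static response, at zero energy, and at the same mean number of strategies in use.

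## 1. Introduction

In the minority game (MG), agents equipped with a few random strategies repeatedly try to act against the crowd. When all agents observe the total bid, replica [1, 2] and generating functional calculations [3] give an ergodic phase above a critical ratio of information patterns to agents. For two strategies this ratio is $0.3374\ldots$, and the transition is signalled by a diverging integrated response.

Agents in a large population usually see only part of it. Local MGs have therefore been studied on lattices and random graphs, mostly by simulation or by approximate theories [4–6]. A recent example is the approximate replica treatment of random hypergraphs in [7]. The underlying question is how the geometry of the observations affects collective behaviour.

The closest analytical work is that of Galla [8], who applied generating functionals and replicas to a game with independently deleted links and two strategies. For symmetric dilution he found memory setting in at finite response, as in games with market impact correction [9, 10]. He noticed that this happens exactly where the replica-symmetric energy changes sign. He also suggested that a transition at finite response might be common to games in which different agents use different aggregate bids. His calculation averages over independent links, so it does not apply to networks with spatial or other structure.

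In this paper the network is fixed and need not be random. For all homogeneous networks of diverging degree and clustering below one, and any number of strategies, we locate the transition and prove what happens on both sides of it. The thermodynamic limit is taken first, as in [3, 8]. The replica-symmetric equations of [8] are recovered as a special case, and Galla's two observations turn out to hold on the whole class.

The energy of these games is in general not convex, and the proof rests on three facts.

1. The clustering coefficient bounds the negative part of the spectrum. This excludes a spatial instability ahead of the transition.
2. An inequality between two areas forces every locally reachable equilibrium of positive energy to be replica symmetric.
3. Below the transition, the infimum of the locally reachable energies is not attained.

Several tools are borrowed. Loop counts appear in the replica theory of partially connected Hopfield networks of Canning and Gardner [11]. The diagram expansion of section 3.2 follows the tree and traffic methods of [12–14], and the limiting operator has the form of the Fock representation of free infinitely divisible laws [15]. The constant $\alpha_S$ is a statistical dimension in the sense of [16]. The overlap contraction of section 3.3 is of the kind used in [17]. The martingale picture of section 4 comes from incremental message passing [18, 19].

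## 2. Model definitions and results

### 2.1. The game

The $N$ agents occupy the vertices of a graph with adjacency variables $c_{ij}=c_{ji}\in\{0,1\}$ and $c_{ii}=1$. We write $d=N^{-1}\sum_{ij}c_{ij}$ and $A_{ij}=c_{ij}/d$. The information takes $P$ values, with $P/d\to\alpha\in(0,\infty)$. The strategies $R_{ia}^\mu$, for $a\le S$ and $\mu\le P$, are independent uniform signs.

An *array* $x$ assigns a vector $x_i\in\mathbb R^S$ to each agent. It is a *profile* if each $x_i$ lies in the probability simplex $\Delta$, whose vertices are $\mathbf e_1,\dots,\mathbf e_S$. Define

$$b_j^\mu(x)=\sum_aR^\mu_{ja}x_{ja},\qquad (J_nx)_{ia}=\sum_{j,\mu}(A^n)_{ij}R_{ia}^\mu\, b_j^\mu(x),\qquad J=J_1 .$$

The scores $p_i(t)\in\mathbb R^S$ evolve according to

$$p(t+1)=p(t)-Js(t),\qquad s_i(t)=\mathbf e_{\arg\max_ap_{ia}(t)},\tag{1}$$

with ties resolved in favour of the smallest label. For $S=2$ and independent links this is the symmetrically diluted game of [8].

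We are interested in the frequencies $m(t)=t^{-1}\sum_{t'<t}s(t')$. The energy, local predictability and regret of a profile are

$$\mathcal E_N=\frac1N\,x\cdot Jx,\qquad H_N=\frac1{NP}\sum_{i,\mu}\Big(\frac1{\sqrt d}\sum_jc_{ij}b_j^\mu\Big)^2,\qquad g_N=\frac1N\sum_i\Big[x_i\cdot(Jx)_i-\min_a(Jx)_{ia}\Big].$$

Each agent also holds independent private numbers $\omega_i=(\omega_i^1,\omega_i^2,\dots)$, uniform on $[0,1]$. A *local array* is built from finitely many of these by a fixed finite sequence of operations. An operation either applies the same Lipschitz function at every site to arrays already built, or applies some $J_n$ to a bounded array.

A start is *admissible* if $p(0)=0$ or $p(0)=X+\epsilon\theta$. Here $X$ is local, $\epsilon>0$, and $\theta_i\in[0,1]^S$ consists of private numbers not used in $X$. This allows *tabula rasa* starts, biased random starts, and scores prepared during finitely many rounds of trial trading with relayed bids.

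For two admissible starts and the same strategies, let

$$D(t,t')=\lim_{N\to\infty}\frac1N\sum_i|m_i(t)-m'_i(t')|^2 .$$

We will see that this limit exists in probability. The game is *ergodic* if $D(t,t')\to0$ as $t,t'\to\infty$ for every pair of admissible starts, equal or not.

### 2.2. The networks

A sequence of networks is *homogeneous* if $d\to\infty$, the maximal degree is at most $(1+o(1))d$, and there are numbers $r_k$ such that

$$\frac1N\sum_i\big|d\,(A^k)_{ii}-r_k\big|\to0\qquad(k\ge1).\tag{2}$$

Necessarily $r_1=r_2=1$. Every sequence of vertex-transitive graphs of diverging degree has a homogeneous subsequence. No relation between $d$ and $N$ is imposed.

If $\lambda_j$ are the eigenvalues of $A$, the measures $\frac dN\sum_j\lambda_j^2\delta_{\lambda_j}$ converge to a probability measure $\nu$ on $[-1,1]$ with $\int\lambda^kd\nu=r_{k+2}$. Its mean $\mathcal C=r_3$ is the clustering coefficient, the probability that two neighbours of an agent are linked. We assume $\mathcal C<1$. The excluded value is that of a disjoint union of cliques, which is a collection of standard games. Put

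$$\gamma=\sqrt{1-\mathcal C},\qquad \Psi(\chi)=\chi-\chi^2\int\frac{d\nu(\lambda)}{1+\lambda\chi},\qquad \frac1\kappa=\max_{0<\chi<1/\gamma}\Psi(\chi).\tag{3}$$

Lemma 3 shows that the maximum is attained at a unique point $\chi_c$.

### 2.3. Results

Let $\Pi$ be the Euclidean projection onto $\Delta$, and let $Z$ be a standard Gaussian vector in $\mathbb R^S$. Define

$$\rho(\tau)=\mathbb E\,|\operatorname{supp}\Pi(\tau Z)|-1,\qquad \mathcal Q(\tau)=\mathbb E|\Pi(\tau Z)|^2,\qquad G(\tau)=\mathcal Q(\tau)-\tau^2\rho(\tau).$$

By Lemma 4, $G$ has a unique positive zero $\tau_S$, and we set $\alpha_S=\rho(\tau_S)$. For $S=2$, $\rho$ is the fraction of fickle agents and $G=0$ is the critical condition of the standard game, so $\alpha_2=0.3374\ldots$.

**Theorem 1.** *Let the networks be homogeneous with $\mathcal C<1$, let $S\ge2$, and put $\alpha_c=\kappa\alpha_S$.*

*(a) For $\alpha>\alpha_c$ the game is ergodic. The equations*

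$$\rho(\tau)=\alpha\Psi(\chi),\qquad \frac{\tau^2\rho(\tau)^2}{\mathcal Q(\tau)}=\alpha\int\frac{\chi^2\,d\nu}{(1+\lambda\chi)^2}\tag{4}$$

*have exactly one solution with $0<\tau<\tau_S$ and $0<\chi<\chi_c$. From every admissible start, as $N\to\infty$ and then $t\to\infty$, the empirical law of the $m_i(t)$ tends to the law of $\Pi(\tau Z)$, and*

$$\mathcal E_N(m(t))\to\alpha\mathcal Q(\tau)\Psi'(\chi),\qquad H_N(m(t))\to\mathcal Q(\tau)\int\frac{d\nu}{(1+\lambda\chi)^2}.\tag{5}$$

*(b) For $\alpha<\alpha_c$ the game is not ergodic. For every admissible start, either the distance $D(t,t')$ of the run from itself fails to tend to zero, or there is a second admissible start with $\liminf_{t,t'\to\infty}D(t,t')>0$.*

*In this phase there is also a $\delta>0$ with the following property. For all $\varepsilon>0$ and $k\in\mathbb N$, with probability tending to one, there are $k$ profiles with regret below $\varepsilon$, energies within $\varepsilon$ of each other, and mutual mean square distances at least $\delta$.*

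The parameter $\chi$ is the static response of the effective agent found in section 3.3.

**Corollary 2.** *Under the same assumptions,*

$$(1+\gamma)^2\le\kappa\le\Big[\max_{0<\chi<1}\Big(\chi-\frac{\chi^2}{1-\chi^2}\Big)\Big]^{-1}=4.73\ldots\tag{6}$$

*As $\alpha\downarrow\alpha_c$, the response tends to $\chi_c\le1/[\gamma(1+\gamma)]$, the energy tends to zero, and $\rho\to\alpha_S$. The local predictability stays bounded away from zero.*

### 2.4. Two preliminary lemmas

**Lemma 3.** *The measure $\nu$ is supported in $[-\gamma,1]$. The function $\Psi$ is strictly concave on $[0,1/\gamma)$, its maximiser satisfies $\chi_c\le1/[\gamma(1+\gamma)]$, and (6) holds.*

*Proof.* Let $M=A^2-A$. The entries of $A^2$ are at most $(1+o(1))/d$, and $\sum_jc_{ij}(A^2)_{ij}=d(A^3)_{ii}$. Summing separately over neighbours and non-neighbours of $i$ gives

$$\sum_j|M_{ij}|\le2\big(1-d(A^3)_{ii}\big)+o(1).$$

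Thus the symmetric matrix $|M|=(|M_{ij}|)$ has bounded row sums, and all but $o(N)$ of them are at most $2\gamma^2+o(1)$. It follows that

$$\int(\lambda^2-\lambda)^kd\nu=\lim\frac dN\operatorname{tr}(M^kA^2)\le\limsup\frac1N\sum_{ij}(|M|^k)_{ij}\le(2\gamma^2)^k .$$

Taking $k$ even and large gives $\lambda^2-\lambda\le2\gamma^2$ on the support. For $-1\le\lambda\le0$ we have $2\lambda^2\le\lambda^2-\lambda$, so $\lambda\ge-\gamma$.

Next, $\Psi'(0)=1$ and $\Psi''=-2\int(1+\lambda\chi)^{-3}d\nu<0$. By Jensen's inequality, $\Psi$ and $\Psi'$ are at most their values for $\nu=\delta_{\mathcal C}$. For that measure the maximum of $\Psi$ is $(1+\gamma)^{-2}$, attained at $1/[\gamma(1+\gamma)]$. This gives the bound on $\chi_c$ and the lower bound in (6).

For $\chi<1$ we have $\Psi=\sum_{k\ge1}(-1)^{k-1}r_k\chi^k$ with $0\le r_k\le1$. Dropping the odd terms with $k\ge3$ and using $r_k\le1$ for the even ones gives the upper bound. ∎

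**Lemma 4.** *The function $\rho$ is strictly decreasing. The function $G$ is positive before a unique zero $\tau_S>0$ and negative after it. The ratio $\tau\rho/\sqrt{\mathcal Q}$ is non-decreasing on $(0,\tau_S]$. Any $\Delta$-valued random variable $x$, coupled arbitrarily with $Z$, satisfies*

$$(\mathbb E\,Z\cdot x)^2\le\alpha_S\,\mathbb E|x|^2.\tag{7}$$

*Proof.* We have $\Pi(y)_a=(y_a+\vartheta(y))_+$, where

$$\vartheta(y)=\min_{I\ne\emptyset}\frac{1-\sum_{a\in I}y_a}{|I|}.$$

The label $a$ lies in the support exactly when $\sum_b(y_b-y_a)_+<1$, so $\rho$ is strictly decreasing. The Jacobian of $\Pi$ is an orthogonal projection of rank $|\operatorname{supp}\Pi|-1$. Gaussian integration by parts therefore gives $\mathbb E\,Z\cdot\Pi(\tau Z)=\tau\rho$.

For $x\in\Delta$ we have $(\Pi(y)-y)\cdot x\ge\vartheta(y)$, with equality at $x=\Pi(y)$. Hence $G(\tau)=\mathbb E\vartheta(\tau Z)$. This function is concave, equals $1/S$ at zero, and tends to $-\infty$. The same inequality yields

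$$\tau\,\mathbb E\,Z\cdot x\le\sqrt{\mathcal Q(\tau)\,\mathbb E|x|^2}-G(\tau).$$

Applied at $\tau_S$ to $\pm Z$, this proves (7). Finally, take $x=\Pi(\tau'Z)$ with $\tau'<\tau\le\tau_S$ and divide by $\tau\sqrt{\mathcal Q(\tau')}$. Since $\mathcal Q(\tau')\le\mathcal Q(\tau)$ and $G(\tau)\ge0$, the monotonicity follows. ∎

We will also use the Hermite expansion of $\Pi(\tau Z)$. If $c_n$ is the squared norm of its component of degree $n$, then

$$\sum_nc_n=\mathcal Q,\qquad\sum_nnc_n=\tau^2\rho,\qquad \mathbb E\,\Pi(\tau Z)\cdot\Pi(\tau Z')=\sum_nc_n\beta^n,\tag{8}$$

where $Z,Z'$ are jointly Gaussian with cross-covariance $\beta I$.

## 3. Dynamics

### 3.1. Single effective agent process

It is useful to place the effective agents of all runs on one probability space. For $\mathbb R^S$-valued random variables write $\langle x,y\rangle=\mathbb E\,x\cdot y$.

Let $\mathcal F_0$ be generated by one sequence $\omega$ of private numbers, and let $\mathcal H_0=L^2(\mathcal F_0;\mathbb R^S)$. Given $\mathcal F_k$ and $\mathcal H_k$, put $\mathcal K_k=L^2(\nu;\mathcal H_k)$. Adjoin centred Gaussian vectors $\ell h$, for $h\in\mathcal K_k$, which are linear in $h$, independent of $\mathcal F_k$, and satisfy

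$$\mathbb E\,(\ell h)_a(\ell h')_b=\delta_{ab}\langle h,h'\rangle .$$

Together with $\mathcal F_k$ they generate $\mathcal F_{k+1}$. Let $\mathcal H_{k+1}=L^2(\mathcal F_{k+1};\mathbb R^S)\ominus L^2(\mathcal F_k;\mathbb R^S)$.

Set $\mathcal H=\bigoplus\mathcal H_k$ and $\mathcal K=\bigoplus\mathcal K_k$. Then $\ell:\mathcal K\to\mathcal H$ is bounded, $\ell\mathcal K_k\subset\mathcal H_{k+1}$, $\ell^*\mathcal H_{k+1}\subset\mathcal K_k$, and $\ell^*\mathcal H_0=0$. We regard elements of $\mathcal H$ as elements of $\mathcal K$ that are constant in $\lambda$. Define bounded self-adjoint operators on $\mathcal H$ by

$$\mathcal J_nx=\alpha r_nx+\sqrt\alpha\,\ell(\lambda^{n-1}x)+\sqrt\alpha\int\lambda^{n-1}\ell^*x\,d\nu+\ell(\lambda^n\ell^*x).\tag{9}$$

The effective process is (1) with $J$ replaced by $\mathcal J=\mathcal J_1$. Writing

$$w=-\ell^*x,\qquad v=\sqrt\alpha\,x-\lambda w,\qquad u=\alpha x-\sqrt\alpha\int w\,d\nu,\tag{10}$$

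we have $\mathcal Jx=u+\ell v$. The two terms are the retarded self-interaction and the Gaussian noise.

Let $B$ be the closed convex set of $\Delta$-valued elements of $\mathcal H$. The energy and regret on $B$ are

$$\mathcal E(x)=\langle x,\mathcal Jx\rangle=\langle u,x\rangle-\langle v,w\rangle,\qquad g(x)=\max_{x'\in B}\langle\mathcal Jx,x-x'\rangle .\tag{11}$$

Both are Lipschitz on $B$. Taking $Z=-\ell w/\|w\|$ in (7) gives

$$\|w\|^2\le\alpha_S\|x\|^2\qquad(x\in B).\tag{12}$$

### 3.2. Thermodynamic limit

**Proposition 5.** *Take finitely many local arrays, together with finitely many steps of finitely many runs from admissible starts. Their joint empirical law converges in probability to the law of the variables obtained by replacing each $J_n$ by $\mathcal J_n$. For the profiles among them, $\mathcal E_N$, $g_N$ and $H_N$ converge to $\mathcal E$, $g$ and $\|v\|^2/\alpha$. The limits of local profiles are dense in $B$.*

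*Proof. Step 1: power counting.* A *diagram* is a finite connected rooted multigraph, with loops allowed, whose edges are partitioned into colour classes. Each vertex carries a polynomial $\phi$ in the private numbers. Each edge carries an exponent $n\ge1$ and a strategy label at each end.

To evaluate a diagram at $i$, assign distinct agents to its vertices, with $i$ at the root, and distinct values of $\mu$ to its classes. Multiply the vertex factors $\phi(\omega_j)$ and the edge factors $(A^n)_{jk}R^\mu_{ja}R^\mu_{kb}$, and sum over all assignments. A product of diagrams is the sum of their *gluings*, which are obtained by identifying vertices and classes of different factors.

The entries of $A^n$ are $O(1/d)$ and its row sums are $O(1)$. Summing along a spanning tree shows that a diagram with $n_v$ vertices, $n_e$ edges and $n_c$ classes has total absolute weight $O(d^{\,n_v-1-n_e+n_c})$.

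Its expectation vanishes unless every class has even degree at every vertex. In that case the classes are linearly independent in the cycle space modulo two, so $n_c\le n_e-n_v+1$. At equality every cycle is a union of classes, and so the classes are exactly the cycles. We call such a diagram a *cactus*. All other diagrams have expectation $O(1/d)$. Each cycle of a cactus has a *top* vertex, through which all paths from the root enter it.

In the variance of a site average, only terms that share an agent are correlated. The same count shows that this variance is $O(1/N)$.

*Step 2: trees.* Let $T$ be a tree whose edges have distinct colours. Let $\hat T_i$ be its value, with a factor $\alpha^{-1/2}$ for each edge. Define its limit recursively as the Wick product

$$\bar T=\phi_{\rm root}(\omega)\;{:}\prod_{e}\big(\ell h_e\big)_{a_e}{:}\,,\qquad h_e=\lambda^{n(e)-1}\,\bar T_e\,\mathbf e_{b_e}.$$

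Here $e$ runs over the edges at the root, $n(e)$ is the exponent of $e$, $a_e$ and $b_e$ are its upper and lower labels, and $T_e$ is the subtree below it.

Suppose several trees are glued into a cactus. An edge of a cycle that does not touch the top must be joined to the root, within its own tree, through another edge of that cycle. This is impossible because colours within a tree are distinct. Hence every cycle is a double edge, and beyond it only the two corresponding subtrees are present.

The surviving gluings therefore pair root edges of different trees and recursively glue the paired subtrees. We sum from the leaves, dropping the distinctness constraints at a cost $O(1/d)$. By (2), a pair with exponents $n,n'$ contributes $r_{n+n'}$ if its labels agree, and zero otherwise.

This is Wick's formula for the variables $\bar T$. So all empirical joint moments of the $\hat T$ converge to those of the $\bar T$. In particular, polynomial identities among the $\bar T$ hold asymptotically in mean square. Gaussian and bounded variables are determined by their moments, so joint empirical laws also converge. By induction on the level $k$, linear combinations of the $\bar T$ are dense in every $L^q$ with $q<\infty$.

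*Step 3: the action of $J_n$ on a tree.* Applying $J_n$ to $\hat T\mathbf e_b$ attaches an edge from a new root $i$ to the old root $j$. The vertex $i$ and the new colour may coincide with old ones.

A diagram is negligible in mean square unless two copies of it can be glued into a cactus. This requires each of its cycles to be a whole class, and each of its classes to be connected. Four cases remain.

1. Both $i$ and the colour are new. This is the tree for $\sqrt\alpha\,\ell(\lambda^{n-1}\bar T\mathbf e_b)$.
2. The colour is new and $i=j$. By (2), this gives $\alpha r_n\bar T\mathbf e_b$.
3. The vertex $i$ is new, and the colour is that of an edge $e=(j,k)$.
4. The colour is that of an edge $e=(j,k)$, and $i=k$.

In the last two cases $j$ is not the top of its cycle, and both cycle edges at $j$ belong to the first copy. The second copy therefore cannot visit $j$. Thus the term is negligible unless $e$ is the only edge of $T$ at $j$ and $a_e=b$, and $\phi_j$ may be replaced by its mean. This reproduces

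$$\ell^*(\bar T\mathbf e_b)=(\mathbb E\phi_j)\,\delta_{a_eb}\,h_e$$

for trees of root degree one, and $\ell^*(\bar T\mathbf e_b)=0$ for all other trees.

We may now sum freely over $j$, since the added terms contain a cycle that is not a whole class. The sum produces $A^{n+n(e)}$. Case 3 gives the last term of (9), and case 4 gives the third term by (2). Hence $J_n\hat T\mathbf e_b$ agrees asymptotically in mean square with the tree expansion of $\mathcal J_n\bar T\mathbf e_b$.

*Step 4: continuity.* We claim that, with probability tending to one,

$$\|J_nx\|_1\le C\|x\|_6\quad\text{for all arrays }x,\tag{13}$$

where the norms are averaged over sites. It suffices to treat one pair of strategy labels. The diagonal part of $J_n$ is bounded and may be dropped.

Let $x,y\in\{0,\pm1\}^N$, with $x$ supported on a set $I$ of size $\varepsilon N$. Then $y\cdot J_nx$ is a quadratic form in independent signs. Its matrix $M$ has zero diagonal and $\|M\|_{\rm HS}^2\le C\varepsilon N$. The Hanson–Wright inequality [20] bounds such a form by $C(\|M\|_{\rm HS}\sqrt L+\|M\|L)$, except with probability $2e^{-L}$.

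Let $I'=\{i:(A^n\mathbf 1_I)_i>\sqrt\varepsilon\}$, so that $|I'|\le C\sqrt\varepsilon N$.

- If $y$ vanishes on $I'$, Schur's test gives $\|M\|\le C\varepsilon^{1/4}$. We take $L=CN$ and a union bound over all pairs.
- If $y$ is supported on $I'$, there are at most $e^{C\sqrt\varepsilon N}$ pairs, and $\|M\|\le C$. We take $L=C'\sqrt\varepsilon N$.

Together these give $\|J_nx\|_1\le C\varepsilon^{1/4}$ for all such $x$, with total failure probability $O(Ne^{-\sqrt N})$. For general $x$, write $x=\int_0^\infty\operatorname{sgn}(x)\mathbf 1_{|x|>t}\,dt$. The $t$-th layer has density at most $\min(1,\|x\|_6^6/t^6)$, and integration gives (13).

Say that an array $X$ *converges to* a random variable $x$ if, for each $\varepsilon>0$, some linear combination $F$ of trees satisfies

$$\mathbb E\min(1,|x-\bar F|)<\varepsilon,\qquad\limsup_N\mathbb E\,\frac1N\sum_i\min(1,|X_i-\hat F_i|)<\varepsilon .$$

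By step 2, convergent arrays have convergent joint empirical laws. Convergence is preserved by sitewise functions that are almost surely continuous at the limit.

If $X$ is bounded, approximate $x$ by $\bar F$ in $L^6$. Then $\|X-\hat F\|_6\to\|x-\bar F\|_6$ in probability, so step 3 and (13) show that $J_nX$ converges to $\mathcal J_nx$. The approximation holds in empirical $L^1$, so $\mathcal E_N$, $g_N$ and $H_N=\frac d{NP}X\cdot J_2X$ converge too. Note that $\langle x,\mathcal J_2x\rangle=\|v\|^2$.

*Step 5: ties and density.* It remains to check that the limiting scores have no ties.

Let $V$ be the span of the variables to which some $\mathcal J_n$ has so far been applied. By induction, every variable built is a function of $\omega$ and $\ell L^2(\nu;V)$. Indeed, $\ell^*$ maps such a function into $L^2(\nu;V)$, and (9) then closes the induction.

For a start $X+\epsilon\theta$ it follows that $p(t)$ is the sum of $\epsilon\theta$, a variable independent of $\theta$, and a fixed linear combination of $s(0),\dots,s(t-1)$. The last term takes finitely many values, so ties have probability zero.

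For the zero start, $s(0)=\mathbf e_1$ is deterministic, and we use the following consequence of (9):

$$x\in\mathcal H_0\oplus\dots\oplus\mathcal H_k\ \Longrightarrow\ \mathcal J_nx-\sqrt\alpha\,\ell(\lambda^{n-1}x_k)\text{ is }\mathcal F_k\text{-measurable},\tag{14}$$

where $x_k$ is the component in $\mathcal H_k$. Applied to the highest non-zero component of $m(t)$, this shows that $p(t)=-t\mathcal Jm(t)$ has no ties for $t\ge1$.

Finally, the limits of bounded local arrays are dense in the $L^2$ space of the $\sigma$-field they generate. That space is therefore invariant under every $\mathcal J_n$. By (14) and induction on $k$, it is all of $\mathcal H$. Applying $\Pi$ gives density in $B$. ∎

From now on we work in $\mathcal H$, where $D(t,t')=\|m(t)-m'(t')\|^2$.

### 3.3. Stationary state

**Lemma 6.** *Along every run, $g(m(t))\to0$ and $\mathcal E(m(t))$ converges. If $p(0)=-t_0\mathcal Jx+\theta$ with $x\in B$, $\theta\in\mathcal H$ and $t_0\ge1$, then the limiting energy is at most $\mathcal E(x)+C(1+\|\theta\|)/t_0$.*

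*Proof.* This is the usual descent estimate for fictitious play. A general start has the stated form with $t_0=0$.

Put $y(t)=(t_0x+tm(t))/(t_0+t)$, so that $p(t)=\theta-(t_0+t)\mathcal Jy(t)$. Since $s(t)$ maximises $\langle p(t),\cdot\rangle$ on $B$,

$$\mathcal E(y(t+1))\le\mathcal E(y(t))-\frac{2g(y(t))}{t_0+t+1}+\frac{C(1+\|\theta\|)}{(t_0+t)^2}\qquad(t_0+t\ge1).$$

The energy therefore converges and obeys the stated bound, and $\sum_tg(y(t))/t<\infty$. As $g(y(t))$ changes by $O(1/t)$ per step, it tends to zero. Finally, $y(t)-m(t)\to0$. ∎

The next lemma is what replaces convexity. For vectors in a Hilbert space, let $|x\wedge y|=(\|x\|^2\|y\|^2-\langle x,y\rangle^2)^{1/2}$ be the area they span.

**Lemma 7.** *For every $x\in B$, with $u,v,w$ as in (10),*

$$|u\wedge x|\le|v\wedge w|,\tag{15}$$

$$\|v\|\|w\|-\langle v,w\rangle\le\|u\|\|x\|-\langle u,x\rangle+g(x).\tag{16}$$

*Proof.* By (10), $u\wedge x=\int v(\lambda)\wedge w(\lambda)\,d\nu$ in the exterior square of $\mathcal H$. For any real $z$, the area of the integrand is at most $\|v(\lambda)-zw(\lambda)\|\,\|w(\lambda)\|$. Cauchy–Schwarz and minimisation over $z$ give (15).

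For (16), choose an orthogonal map $O$ of $\mathcal K$ such that $\langle v,Ow\rangle=\|v\|\|w\|$. The variable $x$ is a function of $\omega$ and the family $(\ell h)_h$. Let $x'$ be the same function of $\omega$ and the family $(\ell Oh)_h$, which has the same law.

Then $x'\in B$, $\|x'\|=\|x\|$ and $-\ell^*x'=Ow$. Hence

$$\mathcal E(x)-g(x)\le\langle u+\ell v,x'\rangle\le\|u\|\|x\|-\|v\|\|w\|,$$

which is (16) by (11). ∎

*Proof of Theorem 1(a).* Let $\alpha>\kappa\alpha_S$. For $z=1/\chi_c$, the function $z+\lambda$ is positive on the support of $\nu$. Completing the square in $w$ and using (12) gives

$$\mathcal E(x)=\alpha\|x\|^2-2\sqrt\alpha\langle x,w\rangle+\langle w,(z+\lambda)w\rangle-z\|w\|^2\ge z\Big(\frac\alpha\kappa-\alpha_S\Big)\|x\|^2 .$$

Since $\|x\|^2\ge1/S$, the energy is bounded below on $B$ by a positive constant.

Take any sequence in $B$ with $g\to0$. We suppress its index, and pass to a subsequence along which all norms and inner products below converge. Let

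$$I=\lim\langle u,x\rangle,\quad I'=\lim\langle v,w\rangle,\quad\Omega=\lim|u\wedge x|.$$

Positivity of the energy means that $I>I'$. Lemma 7 gives

$$\sqrt{I'^2+\Omega^2}-I'\le\sqrt{I^2+\Omega^2}-I .$$

The function $y\mapsto\sqrt{y^2+\Omega^2}-y$ is strictly decreasing, except on $y\ge0$ when $\Omega=0$. Thus $\Omega=0$ and $I>I'\ge0$, so that

$$u=\Lambda x+o(1)\quad\text{for a constant }\Lambda>0.$$

The self-interaction has collapsed to a single number.

It follows that $x$ almost satisfies the optimality condition for the strongly convex function $x'\mapsto\frac\Lambda2\|x'\|^2+\langle\ell v,x'\rangle$ on $B$. Therefore

$$x=\Pi(-\ell v/\Lambda)+o(1).\tag{17}$$

Put $\tau=\lim\|v\|/\Lambda$ and $\chi=\rho(\tau)/\Lambda>0$. This $\chi$ is the mean divergence of the right-hand side of (17) with respect to a constant field added to the noise. Gaussian integration by parts gives $w=\chi v+o(1)$, and then (10) gives

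$$(1/\chi+\lambda)\,w=\sqrt\alpha\,x+o(1).$$

In particular $\tau>0$. By (12) and (6),

$$(1/\chi+1)^2\ge\alpha/\alpha_S>\kappa\ge(1+\gamma)^2 .$$

So $\chi<1/\gamma$, and by Lemma 3 the function $1+\lambda\chi$ is bounded away from zero on the support of $\nu$. Consequently

$$v=\frac{\sqrt\alpha}{1+\lambda\chi}\,x+o(1),\qquad\Lambda=\frac{\alpha\Psi(\chi)}\chi .\tag{18}$$

The identities $\rho=\chi\Lambda$ and $\lim\|w\|=\tau\rho$ are now exactly (4). Using also $\Psi-\chi\Psi'=\int\chi^2(1+\lambda\chi)^{-2}d\nu$, the limiting energy is

$$\Lambda G(\tau)=\alpha\mathcal Q(\tau)\Psi'(\chi).$$

It is positive, so $\tau<\tau_S$ and $\chi<\chi_c$.

There is only one solution of (4) in this range. Increasing $\chi$ decreases $\tau$ by the first equation. By Lemma 4 this cannot increase the left side of the second equation, whereas its right side increases strictly.

Now take two sequences $x,x'$ in $B$ with $g\to0$. Pass to a common subsequence as above, along which also $\langle x,x'\rangle/\mathcal Q\to\beta\in[-1,1]$. By (18), the two Gaussian vectors in (17) have limiting correlation $\beta$. Thus (8) gives

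$$\mathcal Q\,(1-\beta)=\sum_nc_n(1-\beta^n)\le\tau^2\rho\,(1-\beta).$$

Since $G(\tau)>0$, we obtain $\beta=1$. Hence $\|x-x'\|\to0$ along the full sequences.

All sequences with vanishing regret therefore converge to one element of $B$. By Lemma 6, every run is such a sequence. Its limiting law and the values (5) follow from (17), (18) and Proposition 5. ∎

The proof uses (1) only through Lemma 6. For $\alpha>\alpha_c$, any learning rule built from local arrays whose regret vanishes in the same order of limits therefore reaches the same state.

## 4. Energy minima and breakdown of ergodicity

Let $\mathcal E_*=\inf_B\mathcal E$. A minimising sequence has $g\to0$, because $\inf_B\mathcal E\le\mathcal E(x)-2\varepsilon g(x)+C\varepsilon^2$ for every $x\in B$ and $0\le\varepsilon\le1$. The non-ergodic phase is governed by the following statement.

**Proposition 8.** *If $\mathcal E_*$ is attained in $B$, then $\alpha\ge\kappa\alpha_S$.*

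### 4.1. Decomposition into levels

For $U,W\ge0$, define

$$e(U,W)=\inf\Big\{\alpha U-2\sqrt{\alpha U}\int f\,d\nu+\int\lambda f^2d\nu\ :\ f\ge0,\ \int f^2d\nu=W\Big\}.$$

This function is homogeneous of degree one, and $|e(U,W)|\le C(U+W)$. It is also subadditive, as is seen by combining trial functions $f,f'$ into $\sqrt{f^2+f'^2}$. If $U,U'>0$ and the two infima are attained at $f,f'$, the inequality is strict unless $f/\sqrt U=f'/\sqrt{U'}$.

For $x\in B$, let $x_k\in\mathcal H_k$ and $w_k\in\mathcal K_k$ be the components of $x$ and $w$. Put $U_k=\|x_k\|^2$ and $W_k=\|w_k\|^2$. Using the trial functions $f_k(\lambda)=\|w_k(\lambda)\|$, we get

$$\mathcal E(x)=\sum_k\big[\alpha U_k-2\sqrt\alpha\langle x_k,w_k\rangle+\langle w_k,\lambda w_k\rangle\big]\ge\sum_ke(U_k,W_k).\tag{19}$$

There is a converse.

**Lemma 9.** *On any probability space, let $(\mathcal G_k)_{k\ge0}$ be a filtration and let $X$ be $\Delta$-valued and $\mathcal G_\infty$-measurable. Let $Z_k$ be standard Gaussian vectors, with $Z_k$ measurable for $\mathcal G_{k+1}$ and independent of $\mathcal G_k$. Put $X_k=\mathbb E[X|\mathcal G_k]$ and $X_{-1}=0$. Then*

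$$\mathcal E_*\le\sum_ke\big(\|X_k-X_{k-1}\|^2,\ \langle X,Z_k\rangle^2\big).$$

*Proof.* Changing signs, we may assume $\langle X,Z_k\rangle\ge0$. We construct in $\mathcal H$ a copy of $(X_0,Z_0,X_1,\dots,X_n)$. First choose $X'_0$ as a function of $\omega$ with the law of $X_0$.

Suppose that $X'_k$ has been constructed, with $x'_k=X'_k-X'_{k-1}\in\mathcal H_k$. Let $f\ge0$ have unit norm, with $\langle X,Z_k\rangle f$ nearly optimal in the $k$-th term. Put $h=fx'_k/\|x'_k\|$, using any unit vector of $\mathcal H_k$ in place of $x'_k/\|x'_k\|$ if $x'_k=0$. Set $Z'_k=-\ell h$.

Sample $X'_{k+1}$ from the required conditional law. For the auxiliary randomness use $|\ell h'|$, where $h'\in\mathcal K_k$ is a unit vector orthogonal to $h$. Both $\ell h$ and $\ell h'$ are independent of $\mathcal F_k$, so $x'_{k+1}\in\mathcal H_{k+1}$.

This increment is unchanged when all Gaussians indexed by $\mathcal K_k\cap h^\perp$ change sign. Therefore $-\ell^*x'_{k+1}=\langle X,Z_k\rangle h$. The equality in (19), applied to $X'_n\in B$, gives the first $n$ terms of the claimed sum, plus $\alpha\|X_n-X_{n-1}\|^2$ and an arbitrarily small error. Let $n\to\infty$. ∎

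### 4.2. A minimiser is replica symmetric

*Proof of Proposition 8.* Let $x$ be a minimiser, so that $g(x)=0$. Apply Lemma 9 with $\mathcal G_k=\mathcal F_k$ and $Z_k=-\ell w_k/\|w_k\|$, using any unit vector of $\mathcal K_k$ if $w_k=0$. This shows that (19) is an equality. Hence $f_k$ attains $e(U_k,W_k)$, and $w_k=f_kx_k/\sqrt{U_k}$ whenever $U_k>0$.

*Step 1: all $U_k$ and $W_k$ are positive.* We have $U_0>0$, and $W_k>0$ implies $U_{k+1}>0$. Suppose that $k$ is the first index with $W_k=0$. Then $U_k>0$.

If there is a first $l>k$ with $W_l>0$, delete $\mathcal F_k,\dots,\mathcal F_{l-1}$ from the filtration. In Lemma 9 this replaces

$$\alpha(U_k+\dots+U_{l-1})+e(U_l,W_l)\quad\text{by}\quad e(U_k+\dots+U_l,W_l).$$

The trial function $f_l$ shows that the new value is strictly smaller, a contradiction.

If there is no such $l$, minimality forces $x=x_0+\dots+x_k$. By (14), the vector $\mathcal Jx$ then contains a non-degenerate Gaussian term independent of $x$ and of the remaining term. This contradicts $g(x)=0$.

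*Step 2: $f_k/\sqrt{U_k}$ does not depend on $k$.* Put $\sigma_k=\sum_{j<k}W_j$ and $W=\sum_jW_j$. On an enlarged probability space, realise the Gaussian family on $\mathcal K_k$ as the endpoint of a cylindrical Brownian motion. Run these motions successively, the $k$-th during $[\sigma_k,\sigma_{k+1}]$. Let $(\mathcal G_\sigma)$ be the filtration they generate together with $\omega$.

Then $\xi_\sigma=\mathbb E[-\ell w|\mathcal G_\sigma]$ is a standard Brownian motion in $\mathbb R^S$, and $\langle x,\xi_\sigma\rangle=\sigma$. The function

$$\varphi(\sigma)=\|\mathbb E[x|\mathcal G_\sigma]\|^2$$

is continuous and non-decreasing. It satisfies $\varphi(\sigma_k)=U_0+\dots+U_k$, and $\varphi(\sigma)<\|x\|^2$ for $\sigma<W$.

Let $L$ be the piecewise linear function with $L(0)=0$ and $L(\sigma_{k+1})=\varphi(\sigma_k)$. It is strictly increasing and lies strictly below $\varphi$ on $[0,W)$. Moreover,

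$$\mathcal E_*=\int_0^We(L'(\sigma),1)\,d\sigma .$$

Suppose that $f_k/\sqrt{U_k}\ne f_{k+1}/\sqrt{U_{k+1}}$. Replace $L$ by its chord on a short interval around $\sigma_{k+1}$. The new function $\tilde L$ is still strictly increasing and strictly below $\varphi$ on $[0,W)$. By strict subadditivity, its integral is smaller than $\mathcal E_*$.

Define $\tilde\sigma_0=0$ and $\tilde\sigma_{j+1}=\tilde L^{-1}(\varphi(\tilde\sigma_j))$. These times increase to a point where $\tilde L=\varphi$, hence to $W$. Apply Lemma 9 to the filtration $(\mathcal G_{\tilde\sigma_j})$ and the normalised increments of $\xi$. This gives

$$\mathcal E_*\le\sum_je\big(\tilde L(\tilde\sigma_{j+1})-\tilde L(\tilde\sigma_j),\ \tilde\sigma_{j+1}-\tilde\sigma_j\big)\le\int_0^We(\tilde L'(\sigma),1)\,d\sigma<\mathcal E_*,$$

a contradiction.

Thus $w=f(\lambda)x$ for a single non-zero function $f\ge0$. This function minimises $\int(\lambda f^2-2\sqrt\alpha f)\,d\nu$ at fixed norm. The Lagrange condition is $(z+\lambda)f=\sqrt\alpha$ for some real $z$, so $z+\lambda>0$ almost everywhere. By (10),

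$$\mathcal Jx=\Lambda x+z\,\ell w,\qquad\Lambda=\alpha-\sqrt\alpha\int f\,d\nu=\alpha\Big(1-\int\frac{d\nu}{z+\lambda}\Big).\tag{20}$$

*Step 3: $x$ is not almost surely a vertex of $\Delta$.* Let $\eta_k=\sum_{j\ge k}U_j>0$ and $y=x-\mathbb E[x|\mathcal F_k]$. Then

$$\|y\|^2=\eta_{k+1},\qquad\|\ell^*y\|^2=\eta_k\int f^2d\nu\ge\eta_{k+1}\int f^2d\nu .$$

If $x$ took values only at vertices, we would have $\mathbb E\sum_a|y_a|=2\eta_{k+1}$. For every standard Gaussian vector $Z$ and every $K>0$ this gives

$$\langle y,Z\rangle\le2K\eta_{k+1}+S\,\mathbb E\big[|Z_1|\mathbf 1_{|Z_1|>K}\big].$$

With $K=\eta_{k+1}^{-1/4}$ we would get $\|\ell^*y\|=o(\sqrt{\eta_{k+1}})$, a contradiction.

*Step 4: $\Lambda$ and $z$ are positive.* By step 3 there is a non-zero $x'\in\mathcal H$ with $x\pm x'\in B$. Let $\zeta$ be an independent uniform sign. Apply Lemma 9 to $x+\varepsilon\zeta x'$, with $\zeta$ added to every $\mathcal F_k$.

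Each $W_k$ is unchanged, and $U_k$ increases by $\varepsilon^2\|x'_k\|^2$. Keeping the trial functions $f_k=\sqrt{U_k}f$ and using dominated convergence, we find

$$\mathcal E_*\le\mathcal E_*+\varepsilon^2\big(\Lambda\|x'\|^2+o(1)\big).$$

Hence $\Lambda\ge0$. Jensen's inequality in (20) now gives $z\ge1-\mathcal C>0$. If $\Lambda$ were zero, $\mathcal Jx=z\ell w$ would have no ties, and $g(x)=0$ would contradict step 3. So $\Lambda>0$.

*Step 5: conclusion.* From (20) and $g(x)=0$ we obtain $x=\Pi(\tau Z)$, with $Z=-\ell w/\|w\|$ and $\tau=z\|w\|/\Lambda$. Since $\|w\|=\langle x,Z\rangle=\tau\rho(\tau)$,

$$\rho(\tau)=\Lambda/z=\alpha\Psi(1/z)\le\alpha/\kappa .$$

For the last inequality when $1/z>\chi_c$, note that $\Psi$ is concave on $[0,1/z]$ and $\Psi'(\chi_c)=0$.

Conditionally on $\mathcal F_k$, the vector $Z$ has covariance $(\eta_k/\mathcal Q)I$. By (8),

$$1\ge\frac{\eta_{k+1}}{\eta_k}=\frac1{\eta_k}\sum_nc_n\Big[1-\Big(1-\frac{\eta_k}{\mathcal Q}\Big)^n\Big]\longrightarrow\frac{\tau^2\rho(\tau)}{\mathcal Q}.$$

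Thus $G(\tau)\ge0$, so $\tau\le\tau_S$ and $\rho(\tau)\ge\alpha_S$. Therefore $\alpha\ge\kappa\alpha_S$. ∎

### 4.3. The non-ergodic phase

*Proof of Theorem 1(b).* Let $\alpha<\alpha_c$. Suppose that a run satisfies $D(t,t')\to0$ when compared with itself. It then converges to some $x\in B$, and $\mathcal E(x)>\mathcal E_*$ by Proposition 8.

By Proposition 5 there is a local profile $X'$ whose limit has energy below $\mathcal E(x)$. The start $-t_0JX'+\theta$, with fresh private numbers $\theta$, is admissible. For large $t_0$, Lemma 6 shows that its limiting energy is below $\mathcal E(x)$. Since $\mathcal E$ is Lipschitz on $B$, the two runs satisfy $\liminf D(t,t')>0$.

For the last assertion, take a minimising sequence in $B$. Its regrets tend to zero. It has no convergent subsequence, by Proposition 8, so it has an infinite subsequence whose mutual distances are bounded below. Approximate any $k$ sufficiently late terms by limits of local profiles, and apply Proposition 5. ∎

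## 5. Phase diagram and discussion

*Proof of Corollary 2.* The bounds on $\kappa$ and $\chi_c$ are in Lemma 3. In the ergodic phase,

$$\alpha_S<\rho(\tau)=\alpha\Psi(\chi)\le\alpha/\kappa .$$

As $\alpha\downarrow\kappa\alpha_S$, this forces $\rho\to\alpha_S$ and $\chi\to\chi_c$. By (5) the energy tends to zero, while the local predictability is at least $1/[S(1+\chi_c)^2]$. ∎

The table lists some examples. Decimal values are rounded, and the lattice entries are approximate numerical evaluations of (3).

| Network | $\nu$ | $\kappa$ | $\alpha_c$ for $S=2$ |
|---|---|---|---|
| Hypercube; random graph with $\log N\ll d\ll N$ | $\delta_0$ | $4$ | $1.35$ |
| Hamming graph $\{1,\dots,q\}^n$, $n\ge2$ fixed, $q\to\infty$ | $\delta_{1/n}$ | $(1+\sqrt{1-1/n})^2$ | $0.98$ for $n=2$ |
| Ring with long-range neighbourhoods | see below | $\approx2.5$ | $\approx0.85$ |
| Square lattice with large square neighbourhoods | see below | $\approx3.0$ | $\approx1.0$ |
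| Complete bipartite graph with equal parts | $\frac12(\delta_1+\delta_{-1})$ | $4.73$ | $1.60$ |

The lattice entries refer to a torus of dimension $n$ with cubic neighbourhoods whose side diverges but is small compared with the system size. The Fourier transform gives

$$r_k=\Big[\frac1\pi\int_{-\infty}^\infty\Big(\frac{\sin y}y\Big)^kdy\Big]^n .$$

Both bounds in (6) are attained, the lower one by Hamming graphs and the upper one by the complete bipartite graph. At given degree, restricting observation to a network of our class always shrinks the ergodic phase compared with separate cliques, but never by more than the factor $4.73\ldots$. A network with $\mathcal C=0$ has $\kappa\ge4$, so a smaller factor requires triangles.

For independent links of probability $c\in(0,1)$, we have $\|A-N^{-1}\mathbf 1\mathbf 1^T\|\to0$ almost surely. Hence $r_k=c$ for $k\ge3$, and $\nu=c\delta_1+(1-c)\delta_0$. With $S=2$ and $\mathcal Q=(1+Q)/2$, equations (4) become the order-parameter equations of [8] for symmetric dilution. Moreover,

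$$\Psi'(\chi)=\frac c{(1+\chi)^2}+(1-c)(1-2\chi),$$

and $\Psi'=0$ is the de Almeida–Thouless line found there. In general the stationary energy is $\alpha\mathcal Q\Psi'(\chi)$, while the transition lies at the maximum of $\Psi$. This explains why the zero of the energy and the instability coincide.

The spatial structure of the stationary bids also follows. By (9) and (18), for every $n\ge0$ and in the order of limits of Theorem 1(a),

$$\frac d{NP}\sum_\mu b^\mu(m(t))\cdot A^{n+2}\,b^\mu(m(t))\longrightarrow\mathcal Q\int\frac{\lambda^n\,d\nu}{(1+\lambda\chi)^2}.$$

Relative to independent bids of the same variance, a network mode with eigenvalue $\lambda$ is thus weighted by $(1+\lambda\chi)^{-2}$. Positive modes are damped and negative modes are amplified. At $\lambda=1$ and $S=2$, the weight $\mathcal Q/(1+\chi)^2$ is the expression for the predictability used in [8].

A negative mode would become unstable at $\chi|\lambda|=1$. Lemma 3 gives $\chi_c|\lambda|\le1/(1+\gamma)<1$ for all negative $\lambda$ in the support of $\nu$, so this point is never reached in the ergodic phase.

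## 6. Conclusions

On homogeneous networks of diverging degree and clustering below one, the batch minority game has a sharp ergodicity-breaking transition. Its location is the product of a constant depending only on the number of strategies and a constant depending only on the adjacency spectrum. The response remains finite at the transition on all these networks. Its bound diverges only as the clustering coefficient approaches one, the value for the standard game.

Some questions remain open. We take $N\to\infty$ before $t\to\infty$, and $\mathcal E_*$ is the lowest energy accessible by local operations. We do not claim that it is the ground-state energy over all profiles. Below $\alpha_c$ we prove that each run either fails to settle or is avoided by a second run, whose initial scores depend on the strategies. We do not decide which alternative holds for a given start. The point $\alpha=\alpha_c$, directed links, heterogeneous degrees and bounded connectivity are not treated.
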